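\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\title{Exact Robust Estimation via Sum-of-Squares Programming:\\ Constant Degree and the Price of Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-squares (SOS) relaxations of truncated least squares often return certified global optima despite heavy outlier contamination, and sparse versions now handle over a thousand measurements. However, existing theory does not say what exactness costs as the number $K$ of measurements grows. We determine this cost for independent measurements from a smooth, identifiable pose model, with no smallness condition on the noise or the outlier rate. With probability arbitrarily close to one, the ordinary dense hierarchy is exact at a degree independent of $K$. The correlatively sparse hierarchy with $b$ binary variables per clique and pose degree $d$ instead has gap of order $2^{-\Theta(b)}d^{-2}$, which closes when $b$ reaches the order of $\log(K/d)$. Thus bounded cliques require degree $\Theta(K)$, and bounded degree requires cliques of size $\Theta(\log K)$. A bounded-degree monomial basis fixed in advance needs $\Omega(K^2)$ elements. Lastly, $O(\log K)$ linear lifts chosen from a candidate solution give a semidefinite program of size $O(K)$ that certifies the candidate exactly if it is optimal. The results cover rotation search and point-cloud registration at every positive inlier rate.
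\end{abstract}

\section{Introduction}

Throughout robotics and computer vision, a pose must be estimated from measurements of which many are wrong. A standard model is \emph{truncated least squares} (TLS), which selects the pose $x$ and the trusted measurements together:
\begin{equation}\label{eq:tls}
f^*:=\min_{x\in X,\ w\in\{0,1\}^K} f(x,w),\qquad
f(x,w):=f_0(x)+\frac1K\sum_{k=1}^K w_k\,g_k(x).
\end{equation}
Here $g_k$ is the $k$th squared residual minus a rejection penalty, and $f_0$ is an optional regularizer. Since \eqref{eq:tls} is a polynomial program, SOS hierarchies bound it by semidefinite programs (SDPs) \cite{lasserre}. A relaxation is \emph{exact} when its bound equals $f^*$.

Dense hierarchies are expensive, so practical methods restrict how the binary variables interact. Yang and Carlone \cite{yc} keep only basis monomials that are affine in $w$, and observe exactness with up to $90\%$ outliers. Nezvadovitz and Rosen \cite{nr} give each binary its own clique and couple the cliques through \emph{separator polynomials} in the pose. This yields an SDP of linear size, which they solve for $1600$ measurements in under a minute. Their reported gaps are small, but rise from $0.006\%$ to $0.073\%$ as $K$ goes from $100$ to $1600$, and they leave tightness at tractable degrees unresolved. Scalable certification therefore turns on how large the cliques and degrees must be for exactness to persist.

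In this work, we answer that question for independent measurements. The answer, stated precisely in Theorem~\ref{thm:main}, is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Relaxation & Cost of exactness\\
\hline
Dense hierarchy & degree $O(1)$\\
Cliques with $b$ binaries, pose degree $d$ & $b=\Theta(1+\log(K/d))$\\
\quad bounded cliques & $d=\Theta(K)$\\
\quad bounded degree & $b=\Theta(\log K)$\\
Fixed monomial basis of bounded degree & $\Omega(K^2)$ monomials\\
Lifts adapted to the solution & SDP of size $O(K)$\\
\hline
\end{tabular}
\end{center}

All of these costs come from the measurements whose residuals lie close to the rejection threshold at the optimum. Their distances to it span about $\log K$ dyadic scales. Separators of degree $d$ resolve the scales above $1/d$. Each remaining scale uses up a fixed amount of the objective's curvature, and cliques with $b$ binaries can spend that curvature at most $O(b)$ times. A dense certificate escapes this limit because distant scales interact only weakly, so it can treat a bounded number of them at a time.

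\subsection{Related Work}

The closest analysis is by Peng, Fazlyab, and Vidal \cite{pfv}, who give conditions for and against tightness of one low-order relaxation of TLS rotation search. Their positive results need small noise, generous thresholds for the inliers, and outliers that no rotation can fit. Carlone \cite{carlone} bounds the estimation error of moment relaxations, which is a separate matter from exactness. Local stability \cite{capt} gives exactness near suitable noiseless instances. We instead hold the noise and outlier rate fixed as $K$ grows, so that residuals crowd the threshold.

For a single problem, finite convergence follows from optimality conditions \cite{nie}, and tightness of the sparse hierarchy is characterized by the existence of suitable cost shifts \cite{nqtz}. Neither result controls the degree as $K$ grows. General sparse convergence rates \cite{kmr} bound the gap from above but do not locate exactness.

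Several of our devices are borrowed. The averaging over windows in Section~\ref{sec:agg} follows IMS localization \cite{simon} and Baker's shifting technique \cite{baker}. The patching of local and global certificates is an explicit instance of the idea behind Scheiderer's local-global principle \cite{scheiderer}. Section~\ref{sec:count} uses the winner-gap argument of Beier and V\"ocking \cite{bv} and a count of near-critical points in the spirit of the Kac--Rice formula.

\subsection{Contribution Outline}

Section~\ref{sec:found} defines the relaxations and the measurement model. We then develop four tools, of which the first three apply to individual instances.
\begin{itemize}
\item In Section~\ref{sec:agg}, we compress the near-threshold binaries into $O(\log K)$ averages and obtain an exact certificate of bounded degree.
\item In Section~\ref{sec:sep}, we convert that certificate into sparse ones for every clique size.
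\item In Section~\ref{sec:obs}, we prove matching lower bounds that hold for every choice of cliques.
\item In Section~\ref{sec:count}, we show that random instances satisfy the required conditions down to the finest scale $1/K$.
\end{itemize}
Section~\ref{sec:results} assembles the main theorem and applies it to geometric perception.

\subsection{Notation}

The letters $c,C$ denote positive constants that may change from line to line. In statements about a single instance, they depend only on $X$, the degree $D$ of the data, and the regularity parameter $\Lambda$ defined below. In probabilistic statements, they depend on the model and the allowed failure probability. They never depend on $K$, $b$, or $d$. A quantity is \emph{bounded} if such a constant bounds it. Norms are Euclidean or Frobenius.

\section{Foundation}\label{sec:found}

The pose space $X\subset\R^n$ is a product of unit spheres, special orthogonal groups, and at most one closed Euclidean ball. It has dimension $m\ge1$ and the form $X=\{x\in\mathcal V\mid q(x)\ge0\}$, where $\mathcal V$ is a variety and $q$ is the quadratic ball constraint ($q=1$ if there is no ball). The polynomials $f_0,g_k$ have degree at most $D$. Eliminating the binaries gives
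\[
F(x):=\min_w f(x,w)=f_0(x)+\frac1K\sum_k\min\{0,g_k(x)\}.
\]

\subsection{Relaxation Hierarchies}

A \emph{certificate} for the lower bound $\beta$ is an identity
\begin{equation}\label{eq:cert}
f-\beta=\sum_i q_i\,\varphi_i^2\quad\text{on }X\times\{0,1\}^K,\qquad q_i\in\{1,q\},
\end{equation}
whose polynomials $\varphi_i(x,w)$ we take to be multilinear in $w$. We consider the supremum of $\beta$ under three restrictions.
\begin{itemize}
\item For the \emph{dense bound} $\beta^{\rm dense}_d$, each $\varphi_i$ has total degree at most $d$.
\item For the \emph{sparse bound} $\beta_{b,d}$, each $\varphi_i$ has degree at most $d$ in $x$ and involves at most $b$ binaries.
\item For the \emph{reduced-basis bound} $\beta_{G,d}$, where $G$ is a graph on $\{1,\dots,K\}$, each $\varphi_i$ has degree at most $d$ in $x$, and $w_j,w_k$ share a monomial of $\varphi_i$ only if $\{j,k\}$ is an edge.
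\end{itemize}
The sparse bound admits all cliques with $b$ binaries at once. It therefore dominates any particular decomposition, even one chosen after seeing the data. The registration SDP of \cite{nr} produces certificates with $b=d=1$. Those of \cite{yc} belong to the third family with $G$ empty.

Imposing \eqref{eq:cert} on the feasible set is the sample-based convention \cite{cp,nr}. A traditional hierarchy built from $w_k^2-w_k$ and generators of the vanishing ideal of $\mathcal V$ has the same certificates after a shift in degree independent of $K$, by division with a fixed graded Gr\"obner basis.

\subsection{Margins}

Fix a minimizer $(x^*,w^*)$. Let $u_k\in\{0,1\}$ indicate that $w_k\ne w_k^*$, and put
\[
h_k:=(1-2w_k^*)g_k,\qquad A(x):=f(x,w^*)-f^*,\qquad \rho(x):=\|x-x^*\|^2 .
\]
Replacing $w$ by $u$ preserves all three certificate families, and
\[
f-f^*=\Phi(x,u):=A(x)+\frac1K\sum_k u_kh_k(x).
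\]
The \emph{margin} of measurement $k$ is $\delta_k:=h_k(x^*)=|g_k(x^*)|$.

\begin{definition}
An instance is \emph{$\Lambda$-regular}, for $\Lambda\ge1$, if
\begin{itemize}
\item[\rm(R1)] the coefficients of $f_0,g_k$ have magnitude at most $\Lambda$, and $q(x^*)\ge1/\Lambda$;
\item[\rm(R2)] $\#\{k\mid\delta_k\le t\}\le\Lambda Kt$ for every $t\ge0$;
\item[\rm(R3)] $F-f^*\ge\rho/\Lambda$ on $X$.
\end{itemize}
\end{definition}
In particular, (R2) forces $\delta_k\ge1/(\Lambda K)$ for all $k$.

To see the role of the margins, consider the toy problem with $x\in\R$, $A=x^2$, $h_k=\delta_k-x$, and $\delta_k=k/(\nu K)$, where $0<\nu\le2$. For binary $u$,
\[
\Phi=\Big(x-\frac1{2K}\sum_ku_k\Big)^2+\frac1{K^2}\sum_k\Big(\frac k\nu-\frac{2k-1}4\Big)u_k+\frac1{2K^2}\sum_{j<k}u_k(1-u_j).
\]
Both $u_k$ and $u_k(1-u_j)$ equal their own squares, so degree two is exact for every $K$. At degree one, the squares would have to sum to the quadratic form $x^2+\frac1K\sum_k(\delta_ku_k^2-xu_k)$. This is positive semidefinite precisely when $\nu\sum_{k\le K}1/k\le4$. The smaller relaxation is thus exact until $K$ is about $e^{4/\nu}$ and fails afterwards. When few residuals are near the threshold, so that $\nu$ is small, experiments can easily miss this failure.

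\subsection{Random Measurements}

Let $\xi_1,\dots,\xi_K$ be independent draws from a law $P$ with compact support in a smooth manifold. We take $g_k=g(\cdot,\xi_k)$, where the coefficients of $g$ are smooth in $\xi$, and keep $f_0$ fixed. The population objective is $\bar F(x):=f_0(x)+\E\min\{0,g(x,\xi)\}$. We assume the following.
\begin{itemize}
\item[(H1)] There is an $x_0\in X$ with $q(x_0)>0$ and $\bar F(x)-\bar F(x_0)\ge c\|x-x_0\|^2$ on $X$.
\item[(H2)] Near the threshold set $Z:=\{\xi\in\operatorname{supp}P\mid g(x_0,\xi)=0\}$, the law $P$ has a continuous density and $\nabla_\xi g(x_0,\xi)\ne0$.
\item[(H3)] The tangential gradients $\nabla_xg(x_0,\xi)$, over those $\xi\in Z$ where the density is positive, span the tangent space of $X$ at $x_0$.
\end{itemize}
The first hypothesis is identifiability. The other two say that residuals cross the threshold in a nondegenerate way.

\subsection{Bounded-Degree Certificates}

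Let $\C_d$ be the cone of functions on $X$ of the form $\sum_iq_i\varphi_i(x)^2$ with $\deg\varphi_i\le d$. Note that $\C_d\,\C_{d'}\subseteq\C_{d+d'+2}$. We write $p\succeq p'$ if $p-p'\in\C_d$ for a bounded $d$.

Schm\"udgen's theorem \cite{schmudgen} places every polynomial that is strictly positive on $X$ in some $\C_d$. The Markov--Luk\'acs theorem \cite[Chapter~1]{szego} writes a polynomial of degree $\ell$ that is nonnegative on $[a,a']$ as a sum of squares multiplied by $1$, $t-a$, $a'-t$, or $(t-a)(a'-t)$, with every term of degree at most $\ell$.

\begin{lemma}[Certificate Calculus]\label{lem:calc}
Let $p\in\R[x]$ have bounded degree and coefficients.
\begin{itemize}
\item[\rm(i)] If $p$ has no terms of degree below $i+j$ in $z:=x-x^*$, then $\pm p\preceq C(\omega\rho^i+\omega^{-1}\rho^j)$ for every $\omega>0$.
\item[\rm(ii)] If $p\ge\eta$ on $X$ for a constant $\eta>0$, then $p\succeq0$.
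\item[\rm(iii)] If $a\preceq p\preceq a'$ and the univariate polynomial $\psi$ of degree at most $\ell\ge1$ is nonnegative on $[a,a']$, then $\psi(p)\in\C_{C\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
Applying Schm\"udgen's theorem to $C\pm x^\alpha$ for finitely many monomials gives $\pm p\preceq C\|p\|$, where $\|p\|$ is the coefficient norm. Hence the degree needed to certify a strictly positive polynomial is locally bounded in its coefficients. Compactness gives (ii).

For (i), write $p$ as a sum of boundedly many terms $z^\alpha z^{\alpha'}p'$ with $|\alpha|=i$, $|\alpha'|=j$, and $\pm p'\preceq C$. With $s=\omega^{1/2}z^\alpha$ and $s'=\omega^{-1/2}z^{\alpha'}$,
\[
2C(s^2+s'^2)-4p'ss'=(C-p')(s+s')^2+(C+p')(s-s')^2\succeq0.
\]
It remains to note that $\rho^{|\alpha|}-z^{2\alpha}$ is a sum of squares. Part (iii) follows by substituting $p$ into the Markov--Luk\'acs representation.
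\end{proof}

\section{Aggregating Measurements}\label{sec:agg}

A certificate of bounded degree cannot enumerate the assignments of many binaries. It can, however, work with their averages. We call a convex combination $v_i(u)$ of the $u_k$ an \emph{aggregate}, and a product of boundedly many factors $v_i$ or $1-v_i$ a \emph{box product}. Our families of aggregates will have the property that
\begin{equation}\label{eq:few}
\text{for each }t>0,\text{ at most }C_0\text{ aggregates involve an index }k\text{ with }t<\delta_k\le2t,
\end{equation}
where $C_0$ is a constant. By (R1) and (R2), there are then $O(\log K)$ aggregates in all.

We first treat the quadratic model of $\Phi$ near $x^*$.

\begin{lemma}[Scale Localization]\label{lem:scale}
Assume {\rm(R2)}, and let $I$ be a set of indices with $\delta_k\le1$. Let the vectors $a_k\in\R^m$ and the quadratic form $Q$ be bounded, with
\begin{equation}\label{eq:model}
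Q(y)+\frac1K\sum_{k\in I}\min\{0,\delta_k+a_k^\top y\}\ge c\|y\|^2\qquad\forall y\in\R^m.
\end{equation}
Then there are aggregates $v(u)$ satisfying \eqref{eq:few} and a polynomial $\Gamma_0(y,v)$, affine in $v$, such that
\begin{itemize}
\item[\rm(a)] $Q(y)+\frac1K\sum_{k\in I}u_k(\delta_k+a_k^\top y)-\Gamma_0(y,v(u))$ is a nonnegative combination of the $u_k$;
\item[\rm(b)] $\Gamma_0$ is a sum of squares of linear forms in $(y,v)$ plus a nonnegative combination of box products.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a small $\eta\le1/4$. Round each $\delta_k$ down to the nearest power $(1+\eta)^{-j}$, and call $j$ its \emph{scale}. Write each $a_k$ as a convex combination of the vertices of a cell of the grid $\eta\mathbb Z^m$ containing it.

Let $i$ range over pairs consisting of a scale $j(i)$ and a grid point $\bar a_i$, and put $r_i:=(1+\eta)^{-j(i)}$. Let $\theta_{ik}$ be the weight of $\bar a_i$ in $a_k$ if $k\in I$ has scale $j(i)$, and zero otherwise. Discarding pairs with no weight, define
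\[
\mu_i:=\frac1K\sum_k\theta_{ik},\qquad
v_i(u):=\frac1{K\mu_i}\sum_k\theta_{ik}u_k,\qquad
\Gamma_0:=Q(y)+\sum_i\mu_iv_i(r_i+\bar a_i^\top y).
\]
Then (a) holds. Each scale has boundedly many aggregates once $\eta$ is fixed, which gives \eqref{eq:few}. Also $\mu_i\le2\Lambda r_i$ by (R2).

If $\theta_{ik}>0$, then $(1-\eta)r_i\ge(1-2\eta)\delta_k$ and $\|\bar a_i-a_k\|\le\eta\sqrt m$. So $\min\{0,(1-\eta)r_i+\bar a_i^\top y\}$ vanishes unless $\delta_k\le C\|y\|$, and in that case it is at least $\min\{0,\delta_k+a_k^\top y\}-C\eta\|y\|$. Here $C$ does not depend on $\eta$. By (R2), the average loss is at most $C\eta\|y\|^2$. We can therefore fix $\eta$ so that \eqref{eq:model} gives
\[
Q(y)+\sum_i\mu_iv_i\big((1-\eta)r_i+\bar a_i^\top y\big)\ge0\qquad\text{whenever all }v_i\in[0,1].
\]
Write $Q(y)=y^\top Hy$, where the eigenvalues of $H$ are at least $c$, and put $s:=\sum_i\mu_iv_i\bar a_i$. Minimizing over $y$ shows that
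\[
\Psi(v):=(1-\eta)\sum_i\mu_ir_iv_i-\tfrac14s^\top H^{-1}s
\]
is nonnegative on the unit box. Completing the square gives
\begin{equation}\label{eq:complete}
\Gamma_0=Q\big(y+\tfrac12H^{-1}s\big)+\Psi(v)+\eta\sum_i\mu_ir_iv_i .
\end{equation}

For a window $W$ of $J$ consecutive integers, let $v^W$ be $v$ with all coordinates of scale outside $W$ set to zero. Two scales at distance $l$ share $\max\{0,J-l\}$ windows, so
\[
\Psi(v)=\frac1J\sum_W\Psi(v^W)-\sum_{j(i)<j(i')}e_{ii'}v_iv_{i'},\qquad
e_{ii'}:=\frac12\min\Big\{1,\frac{j(i')-j(i)}J\Big\}\mu_i\mu_{i'}\bar a_i^\top H^{-1}\bar a_{i'}.
\]
Since $\mu_{i'}\le2\Lambda r_{i'}$, a large constant $J$ ensures that
\[
\sum_{i':\,j(i')>j(i)}|e_{ii'}|\le\frac CJ\,\mu_ir_i\sum_{l\ge1}l(1+\eta)^{-l}\le\eta\mu_ir_i .
\]
The last sum in \eqref{eq:complete} thus absorbs the cross terms through the identity
\[
|e|v_i-ev_iv_{i'}=|e|v_i(1-v_{i'})+(|e|-e)v_iv_{i'}.
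\]

Finally, each $\Psi(v^W)$ is a concave quadratic in boundedly many variables. It equals its multilinear interpolant at the vertices of the box plus nonnegative multiples of $v_i(1-v_i)$. The interpolant is a combination of box products whose coefficients are the vertex values, and these are nonnegative. This proves (b).
\end{proof}

The quadratic model is accurate only near $x^*$. Away from $x^*$, there is enough slack to treat each measurement separately. A polynomial weight joins the two regimes.

\begin{theorem}[Box Certificate]\label{thm:box}
Every $\Lambda$-regular instance has aggregates $v(u)$ satisfying \eqref{eq:few} and an identity
\begin{equation}\label{eq:box}
\Phi(x,u)-\frac{\rho(x)}{4\Lambda}=\sum_k\big(\sigma_k(x)u_k+\sigma_k'(x)(1-u_k)\big)+\Gamma(x,v(u))\qquad\text{on }X\times\R^K
\end{equation}
with $\sigma_k,\sigma_k'\succeq0$. The polynomial $\Gamma(x,v)$ is affine in $v$ and is a sum of terms $\varphi(x,v)^2\pi(v)$, where $\varphi$ has bounded degree and $\pi$ is a box product.
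\end{theorem}
\begin{proof}
Put $\epsilon:=1/\Lambda$. Extend $\succeq$ to functions of $(x,u)$ by allowing the difference to have the form of the sum over $k$ in \eqref{eq:box}. If $p\succeq-p'$ and $p'\succeq0$ are functions of $x$, then
\begin{equation}\label{eq:rule}
u_kp+p'=u_k(p+p')+(1-u_k)p'\succeq0.
\end{equation}
By Lemma~\ref{lem:calc}(i), we may fix a constant $M$ with $\pm h_k\preceq M$ and $\rho\preceq M$.

\emph{Local certificate.} Let $y$ be the orthogonal projection of $z=x-x^*$ onto the tangent space at $x^*$, which we identify with $\R^m$. On $X$, the difference $z-y$ is a homogeneous quadratic in $z$. Factor by factor, it is $-\frac12\|z\|^2x^*$ for a sphere, $-\frac12x^*z^\top z$ for a rotation group, and zero for a ball. Substituting this relation into the linear terms of a polynomial, and then into its quadratic terms, gives
\[
A=Q(y)+e_0,\qquad \|y\|^2=\rho+e',\qquad h_k=\delta_k+a_k^\top y+e_k\qquad\text{on }X.
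\]
All degrees and coefficients here are bounded. The polynomials $e_0,e'$ begin at degree three in $z$, and $e_1,\dots,e_K$ begin at degree two. There is no linear term in $A$ because $x^*$ is an interior minimizer. Moreover $Q(y)\ge\epsilon\|y\|^2$, since $A\ge F-f^*\ge\epsilon\rho$.

Let $I:=\{k\mid\delta_k\le r\}$ for a small constant $r$, so that $|I|\le\Lambda Kr$. By (R1), there is a constant $y_0>0$ such that each $y$ with $\|y\|\le y_0$ comes from a point of $X$ with $\|z\|\le2\|y\|$. At that point, (R3) gives $A+\frac1K\sum_I\min\{0,h_k\}\ge\epsilon\|y\|^2$. The left side of \eqref{eq:model} is therefore at least $(\epsilon-Cy_0-Cr)\|y\|^2$ for $\|y\|\le y_0$. For $\|y\|\ge y_0$, it is at least $\epsilon\|y\|^2-Cr\|y\|$. Choosing $y_0$ and then $r$ small makes it at least $\frac78\epsilon\|y\|^2$ everywhere.

Lemma~\ref{lem:scale} now applies to $Q-\frac34\epsilon\|y\|^2$ and gives
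\[
\Phi-\Gamma_0\succeq\tfrac34\epsilon\rho+\big(e_0+\tfrac34\epsilon e'\big)+\frac1K\sum_{k\in I}u_ke_k+\frac1K\sum_{k\notin I}u_kh_k .
\]
We bound the last three terms using Lemma~\ref{lem:calc}(i) and \eqref{eq:rule}. The first is $\succeq-\frac\epsilon8\rho-C\rho^2$. The second is $\succeq-Cr\rho$ with $C$ independent of $r$, hence $\succeq-\frac\epsilon8\rho$ if $r$ was chosen small enough. For $k\notin I$, we have $h_k\succeq r/2-C\rho/r\succeq-C\rho^2/r^3$ by completing a square in $\rho$. Thus, for a constant $C_1$,
\begin{equation}\label{eq:local}
\Phi\succeq\Gamma_0+\tfrac\epsilon2\rho-C_1\rho^2 .
\end{equation}

\emph{Global certificate.} Given a constant $\eta>0$, choose a polynomial $\psi$ with $0\le\min\{0,t\}-\psi(t)\le\eta/2$ on $[-M,M]$. Lemma~\ref{lem:calc}(iii) and \eqref{eq:rule} give $u_kh_k\succeq\psi(h_k)$. The polynomial $A+\frac1K\sum_k\psi(h_k)-\epsilon\rho+\eta$ has bounded degree and coefficients, and is at least $\eta/2$ on $X$ by (R3). Lemma~\ref{lem:calc}(ii) then yields
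\begin{equation}\label{eq:global}
\Phi\succeq\epsilon\rho-\eta .
\end{equation}

\emph{Patching.} Take an even constant $N\ge8C_1M/\epsilon$, and set $\chi:=(1-\rho/M)^N$ and $\eta:=\epsilon M/(8N)$. Then $\chi$ is a square and $1-\chi\succeq0$. Adding $\chi$ times \eqref{eq:local} to $1-\chi$ times \eqref{eq:global} gives
\[
\Phi-\tfrac\epsilon4\rho-\chi\Gamma_0\succeq\tfrac\epsilon4\rho-C_1\rho^2\chi-\eta(1-\chi).
\]
The right side is a polynomial in $\rho$. It is nonnegative on $[0,M]$ because $\rho\chi\le M/N$ and $1-\chi\le N\rho/M$. Lemma~\ref{lem:calc}(iii) completes the proof with $\Gamma:=\chi\Gamma_0$.
\end{proof}

\begin{corollary}[Exact Relaxations]\label{cor:dense}
For a $\Lambda$-regular instance, the dense hierarchy is exact at a bounded degree. There is also an exact SDP with $O(K)$ variables and equations, constructed from the data and the minimizer.
\end{corollary}
\begin{proof}
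A box product is a convex combination of products of boundedly many $u_k$ and $1-u_k$. Each such product equals its own square for binary $u$, so \eqref{eq:box} gives a dense certificate for $\beta=f^*$.

For the second claim, maximize $\beta$ subject to $f-\beta$ having the form of the right side of \eqref{eq:box}. The $\sigma_k,\sigma'_k$ need $O(K)$ Gram matrices of bounded size. Representing $\Gamma$ and making it affine in $v$ needs $(\log K)^{O(1)}$ variables and equations. Matching the coefficients of $1,u_1,\dots,u_K$ on $X$ needs $O(K)$ equations.
\end{proof}

The second SDP gives a valid lower bound whichever candidate is used to form the aggregates, so it can serve as a verifier for a local solver. The dense relaxation needs no candidate. Its dual solution also recovers the pose, since \eqref{eq:box} forces any optimal moment functional to vanish on $\rho$ and hence to have first moment $x^*$.

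\section{Constructing Separators}\label{sec:sep}

The identity \eqref{eq:box} holds for all real $u$. We can therefore remove a binary from it by substituting a polynomial in the pose that approximates its optimal value $\mathbf 1_{h_k(x)<0}$.

\begin{lemma}[Polynomial Switches]\label{lem:switch}
Fix a constant $M$. For odd $\ell\ge1$ and $0<\delta\le M$, there are polynomials $U,U_\delta:[-M,M]\to[0,1]$ of degree at most $4\ell$ such that, on $[-M,M]$,
\[
tU(t)\le\min\{0,t\}+\frac C\ell,\qquad
tU_\delta(t)\le\min\{0,t\}+\frac{C(t-\delta)^2}{\delta(1+\ell\delta)} .
\]
\end{lemma}
\begin{proof}
Rescale so that $M=1$. The Chebyshev polynomial satisfies $|T_\ell(t)|=|\sin(\ell\arcsin t)|$. This is at most one, and is at least $2\ell|t|/\pi$ for $|t|\le1/\ell$. Let $U(t)$ be proportional to $\int_t^1(T_\ell(s)/s)^2\,ds$, with $U(-1)=1$. The normalizing integral is at least $c\ell$. Hence $U$ is decreasing, $|U'(t)|\le C/(\ell t^2)$, and $|U(t)-\mathbf 1_{t<0}|\le C/(\ell|t|)$. This gives the first bound.

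If $\ell\delta\le1$, take $U_\delta:=0$ and use $(t-\delta)^2\ge4|t|\delta$ for $t<0$. Otherwise take $U_\delta:=(U-U(\delta))^2$. The excess $tU_\delta(t)-\min\{0,t\}$ is then at most
\[
\begin{cases}
2|t|\big(1-U(t)+U(\delta)\big)\le C(1+|t|/\delta)/\ell & \text{if }t<0,\\
tU(t)\le C/\ell & \text{if }0\le t\le\delta/2,\\
t\big(C|t-\delta|/(\ell t\delta)\big)^2 & \text{if }t>\delta/2 .
\end{cases}
\]
Each of these is at most $C(t-\delta)^2/(\ell\delta^2)$, the last because $\ell t>1/2$.
\end{proof}

The error of $U_\delta$ vanishes at the optimum and can be absorbed by quadratic growth when $\delta$ is above order $1/\ell$. We spend the $b$ available binaries on the next few scales, and accept an additive error on the rest.

\begin{theorem}[Sparse Upper Bound]\label{thm:upper}
For a $\Lambda$-regular instance, all $b\ge1$, and all $d\ge C$,
\[
f^*-\beta_{b,d}\le C\,2^{-b/C}d^{-2}.
\]
If also $d\ge C\,2^{-b/C}K$, then $\beta_{b,d}=f^*$.
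\end{theorem}
\begin{proof}
We build a certificate of pose degree at most $C\ell$ for each odd $\ell$, and then take $\ell$ proportional to $d$. Let $j:=\lfloor b/C_0\rfloor$, $t_1:=L/\ell$, and $t_0:=2^{-j}t_1$, where $L$ is a large constant. With $\pm h_k\preceq M$ as before, define substitutions $\tilde u_k$ and errors $E_k$ on three groups:
\[
\begin{array}{lll}
S_0:=\{k\mid\delta_k\le t_0\}, & \tilde u_k:=U(h_k), & E_k:=C/\ell,\\[2pt]
S_1:=\{k\mid t_0<\delta_k\le t_1\}, & \tilde u_k:=u_k, & E_k:=0,\\[2pt]
S_2:=\{k\mid\delta_k>t_1\}, & \tilde u_k:=U_{\delta_k}(h_k), & E_k:=C(h_k-\delta_k)^2/(\ell\delta_k^2).
\end{array}
\]
For $k\notin S_1$, define the separator $\tau_k:=h_k\tilde u_k-E_k\in\R[x]$. Then
\[
\Phi(x,u)+\frac{C|S_0|}{K\ell}
=\frac1K\sum_{k\notin S_1}(u_kh_k-\tau_k)
+\Big[\frac\rho{4\Lambda}-\frac1K\sum_{k\in S_2}E_k\Big]
+\Big[\Phi(x,\tilde u)-\frac\rho{4\Lambda}\Big].
\]
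We certify the three terms on the right in turn.

First, Lemmas~\ref{lem:switch} and~\ref{lem:calc}(iii) place $h_k-\tau_k$ and $-\tau_k$ in $\C_{C\ell}$. For binary $u_k$,
\[
u_kh_k-\tau_k=u_k^2(h_k-\tau_k)+(1-u_k)^2(-\tau_k),
\]
which is a certificate with one binary.

Second, $(h_k-\delta_k)^2\preceq C\rho$, and (R2) gives $\frac1K\sum_{S_2}\delta_k^{-2}\le\int_{t_1}^\infty2t^{-3}\Lambda t\,dt=2\Lambda/t_1$. Thus $\frac1K\sum_{S_2}E_k\preceq C\rho/L$, and the second term is $\succeq0$ for large $L$.

Third, substitute $\tilde u$ into \eqref{eq:box}. Each $\tilde u_k$ and $1-\tilde u_k$ either belongs to $\C_{C\ell}$ or is a function of one binary equal to its own square. This handles the sum over $k$. For each aggregate that involves $S_1$, draw an index $k(i)$ according to its convex weights and put $\hat v_i:=\tilde u_{k(i)}$. For the others, put $\hat v_i:=v_i(\tilde u)$. Because $\Gamma$ is affine in $v$,
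\[
\Gamma(x,v(\tilde u))=\E\,\Gamma(x,\hat v).
\]
By Theorem~\ref{thm:box}, each $\Gamma(x,\hat v)$ in this finite average is a certificate of pose degree at most $C\ell$. By \eqref{eq:few}, it involves at most $C_0j\le b$ binaries.

The gap is therefore at most $C|S_0|/(K\ell)$. Both claims follow from $|S_0|\le\Lambda KL2^{-j}/\ell$, since $S_0$ is empty when this bound is below one.
\end{proof}

\section{Obstructing Sparsity}\label{sec:obs}

To show that this tradeoff cannot be improved, we restrict certificates to a curve. A \emph{loop} is a map $\theta\mapsto x(\theta)\in X$ whose coordinates are trigonometric polynomials of degree at most one. Loops arise by rotating a sphere or rotation factor in a coordinate plane, or by translating the ball factor by $\sin\theta$ times a small vector. Their velocities span the tangent space at every point with $q>0$.

Fix a loop with $x(0)=x^*$, and regard $A$ and $h_k$ as functions of $\theta\in[-\pi,\pi]$. Under (R1), a constant $M\ge1$ bounds $|A''|$, $|h_k'|$, and $|h_k''|$. Since $A$ is minimized at zero, $0\le A(\theta)\le M\theta^2$.

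We will see that any sparse certificate supplies multipliers for the constraints $u_k^2=u_k$ that depend on the pose alone. The next lemma shows that such multipliers limit the sum of reciprocal margins, as in the toy problem.

\begin{lemma}[Harmonic Obstruction]\label{lem:harm}
Assume {\rm(R1)}. Let $b,\ell\ge1$ and $0<s\le1/\ell$. Let $T$ be a set of at most $\Lambda K/\ell$ indices, each with $Ms\le\delta_k\le1/\ell$. Suppose real trigonometric polynomials $\lambda_k$ of degree at most $\ell$ satisfy
\begin{equation}\label{eq:lagr}
b(A+s^2)+\frac1K\sum_{k\in T}\big(u_kh_k+\lambda_k(u_k^2-u_k)\big)\ge0\qquad\forall\theta,\ \forall u\in\R^T .
\end{equation}
Then $\frac1K\sum_{k\in T}(h_k(s)-h_k(0))^2/\delta_k\le Cbs^2$.
\end{lemma}
\begin{proof}
Letting $u_k\to\infty$ shows that $\lambda_k\ge0$. Setting every $u_k=1/2$ gives
\[
\frac1K\sum_T\lambda_k(\theta)\le4b(M\theta^2+s^2)+\frac{2\Lambda}\ell\Big(\frac1\ell+M|\theta|\Big)\le Cb\Big(|\theta|+\frac1\ell\Big)^2 .
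\]
By the Fej\'er--Riesz theorem \cite[Chapter~1]{szego}, $\lambda_k=|S_k|^2$ for a polynomial $S_k$ in $e^{i\theta}$ of degree at most $\ell$. The vector $S:=K^{-1/2}(S_k)_{k\in T}$ thus has norm at most $C\sqrt b\,(|\theta|+1/\ell)$.

The quotient $V(\theta):=(S(\theta)-S(0))/(e^{i\theta}-1)$ is again a polynomial of degree at most $\ell$. Its norm is at most $C\sqrt b$ when $|\theta|\ge1/(2\ell)$, and every angle lies within $1/(2\ell)$ of this range. Bernstein's inequality $\|V'\|_\infty\le\ell\|V\|_\infty$ gives $\|V\|_\infty\le C\sqrt b+\frac12\|V\|_\infty$. Consequently,
\begin{equation}\label{eq:lip}
\frac1K\sum_T\Big(\sqrt{\lambda_k(s)}-\sqrt{\lambda_k(0)}\Big)^2\le\|S(s)-S(0)\|^2\le Cbs^2 .
\end{equation}

For numbers $h\ge0$ and $\lambda>0$,
\[
\inf_{u\in\R}\big(uh+\lambda(u^2-u)\big)=-\frac{(h-\lambda)^2}{4\lambda}\le-\frac14\big(\sqrt h-\sqrt\lambda\big)^2,
\]
and the final bound also holds for $\lambda=0$. At $\theta\in\{0,s\}$ we have $0\le h_k\le2\delta_k$. Minimizing \eqref{eq:lagr} over $u$ therefore gives $\frac1K\sum_T(\sqrt{h_k}-\sqrt{\lambda_k})^2\le Cbs^2$ at both angles. By the triangle inequality, \eqref{eq:lip} remains true with $h_k$ in place of $\lambda_k$ and a larger constant. The result follows from $(\sqrt{h_k(s)}+\sqrt{h_k(0)})^2\le6\delta_k$.
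\end{proof}

This bound fails once enough scales are populated. We say that an instance is \emph{crowded down to $t_*$} if, for some loop through $x^*$ and all $t_*\le t\le1/\Lambda$,
\begin{equation}\label{eq:crowd}
\#\{k\mid\delta_k\le t\}\le\Lambda Kt,\qquad
\#\{k\mid t/2<\delta_k\le t,\ |h_k'(0)|\ge1/\Lambda\}\ge Kt/\Lambda .
\end{equation}

\begin{theorem}[Sparse Lower Bounds]\label{thm:lower}
Suppose an instance satisfies {\rm(R1)} and is crowded down to $t_*$.
\begin{itemize}
\item[\rm(a)] If $b\ge1$ and $1\le d\le2^{-Cb}/t_*$, then $f^*-\beta_{b,d}\ge2^{-Cb}d^{-2}$.
\item[\rm(b)] For each $\eta>0$ there is a constant $c_\eta>0$ with the following property. Let $G$ have at most $\Delta K$ edges, let $d\ge1$ satisfy $d+\Delta\le c_\eta/t_*$, and label the measurements in uniformly random order. Then $f^*-\beta_{G,d}\ge c_\eta(d+\Delta)^{-2}$ with probability at least $1-\eta$.
\end{itemize}
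\end{theorem}
\begin{proof}
Take integers $J\ge1$ and $\ell\ge\max\{2d+2,\Lambda\}$ with $2^{-J}/\ell\ge t_*$, and set
\[
T:=\{k\mid2^{-J}/\ell<\delta_k\le1/\ell,\ |h_k'(0)|\ge1/\Lambda\},\qquad s:=\frac{2^{-J}}{M\Lambda\ell}.
\]
By \eqref{eq:crowd}, $|T|\le\Lambda K/\ell$ and $\frac1K\sum_T1/\delta_k\ge J/\Lambda$. Also $Ms\le\delta_k$ and $|h_k(s)-h_k(0)|\ge s/(2\Lambda)$ for $k\in T$. Choose $J$ to be a large constant multiple of $b$, independently of $\ell$. Lemma~\ref{lem:harm} then rules out \eqref{eq:lagr} for every subset of $T$ that retains at least half of this lower bound $J/\Lambda$. It suffices to show that a certificate for $\beta=f^*-s^2$ would imply \eqref{eq:lagr} on such a subset.

For (a), take $\ell$ proportional to $d$. Suppose $\Phi+s^2=\sum_i\sigma_i$, where $\sigma_i=q_i\varphi_i^2$ involves only the binaries in a set $B_i$ of size at most $b$. With $\mathbf e_k$ the $k$th unit vector, put
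\[
p_k:=K\sum_{i:\,k\in B_i}\sigma_i(x,0),\qquad
p_k':=K\sum_{i:\,k\in B_i}\sigma_i(x,\mathbf e_k),\qquad
\lambda_k:=p_k+p_k' .
\]
These are nonnegative on $X$ and have degree at most $2d+2$. Moreover $h_k=p_k'-p_k$, so for real $u_k$,
\[
p_k+u_kh_k+\lambda_k(u_k^2-u_k)=p_k'u_k^2+p_k(1-u_k)^2\ge0.
\]
Each $\sigma_i$ contributes to at most $b$ of the $p_k$, so $\frac1K\sum_kp_k\le b(A+s^2)$. Summing over $T$ gives \eqref{eq:lagr}. Hence $f^*-\beta_{b,d}\ge s^2\ge2^{-Cb}d^{-2}$.

For (b), take $b=1$ and $\ell:=\lceil C_2(d+\Delta)\rceil$. The expected number of edges inside $T$ is at most $\Delta K(|T|/K)^2\le\Lambda^2K/(C_2\ell)$. Delete one endpoint of each such edge. By Markov's inequality, with probability at least $1-\eta$ this reduces $\frac1K\sum_T1/\delta_k$ by at most $2^J\Lambda^2/(\eta C_2)$. That is below $J/(2\Lambda)$ if $C_2$ is large in terms of $\eta$.

Now set $u_k=0$ outside the remaining set. Every $\varphi_i$ in a certificate becomes affine in $u$, so $\sum_iq_i\varphi_i^2$ is a quadratic in $u$ that is nonnegative for all real $u$. It agrees with $\Phi+s^2$ at binary $u$. The difference must then be $\frac1K\sum_k\lambda_k(x)(u_k^2-u_k)$, where $\lambda_k/K$ is the coefficient of $u_k^2$ and has degree at most $2d+2$. This is again \eqref{eq:lagr}.
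\end{proof}

\section{Counting Margins}\label{sec:count}

It remains to show that random instances are regular and crowded. The difficulty is that margins are measured at $x^*$, which depends on all the data. A union bound over all poses would lose a logarithm at the finest scales, so we also use the fact that few poses are nearly stationary.

Assume (H1)--(H3), and work in a chart of $X$ on a small closed ball $B$ about $x_0$. Let $M\ge1$ bound the first two pose derivatives of $f_0$ and $g$ on $B\times\operatorname{supp}P$. By (H2), we can cover $Z$ with finitely many coordinate boxes whose first coordinate is $\zeta=g(x_0,\xi)$. For small $B$ and all $x\in B$, we have $\frac12\le\partial_\zeta g(x,\xi)\le2$ on these boxes. On the rest of the support, $|g(x,\xi)|\ge c$ with sign independent of $x$. After shrinking $B$ further, four facts follow.
\begin{itemize}
\item[(P1)] Let $\psi$ be continuous with minimum zero on a compact set $B'\subseteq B$, and let $\gamma(\xi):=\min_{B'}(\psi+g(\cdot,\xi))$. Then $P(|\gamma|\le t)\le Ct$, uniformly in $\psi$ and $B'$. Indeed, $|\gamma|\ge c$ off the boxes, and within them $\gamma$ increases in $\zeta$ with slope at least $\frac12$. In particular, $P(|g(x,\cdot)|\le t)\le Ct$ for $x\in B$.

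\item[(P2)] The function $\bar F$ is $C^2$ on $B$, with Hessian eigenvalues at least $c$. By (P1), its gradient is $\nabla f_0+\E Y_x$, where $Y_x:=\mathbf 1_{g(x,\xi)<0}\nabla_xg(x,\xi)$. In each box, the condition $g<0$ is an upper limit on $\zeta$ that depends smoothly on the other variables. A partition of unity and continuity of the density make the gradient $C^1$. Positivity follows from (H1).

\item[(P3)] Along one of the families of loops in Section~\ref{sec:obs}, based at $x\in B$, we have $P\big(t/2<g(x,\cdot)\le t,\ |\partial_\theta g|\ge c\big)\ge ct$ for $t\le c$. To see this, use (H3) to find a point of $Z$ where the density and $\partial_\theta g$ are nonzero, and integrate along $\zeta$ in a small box about it.

\item[(P4)] For $x\in B$ and $t\le c$, the covariance of $Y_x$ conditional on $|g(x,\xi)|>t$ has eigenvalues at least $c$. By (H3), every nonzero linear functional of $Y_{x_0}$ takes both zero and nonzero values with positive probability. So the covariance is nonsingular at $(x_0,0)$, and it is continuous there by (P1).
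\end{itemize}

Let $P_K$ be the empirical law. Let $\mathcal A$ consist of the subsets of $\operatorname{supp}P$ defined by Boolean combinations of at most four affine inequalities in the coefficients of $g(\cdot,\xi)$. This class has finite VC dimension, so for $N$ independent draws from any law $P'$,
\begin{equation}\label{eq:vc}
\E\sup_{E\in\mathcal A}|P'_N(E)-P'(E)|\le C/\sqrt N
\end{equation}
\cite[Theorem~8.3.23]{vershynin}. Integrating over level sets shows that $F\to\bar F$ uniformly in probability, and hence $x^*\to x_0$. A consistent minimizer of an empirical mean of uniformly Lipschitz functions converges at rate $K^{-1/2}$ when the population Hessian is nonsingular \cite[Corollary~5.53]{vdv}. Thus $\sqrt K\|x^*-x_0\|$ is bounded in probability.

\begin{lemma}[Local Law at the Minimizer]\label{lem:law}
For each $\eta>0$ there is an $L$ such that, for large $K$ and with probability at least $1-\eta$,
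\[
|P_K(E)-P(E)|\le\eta t
\]
for all $t\ge L/K$ and all $E\in\mathcal A$ contained in $\{|g(x^*,\cdot)|\le t\}$.
\end{lemma}
\begin{proof}
Choose $R$ so that $\|x^*-x_0\|\le R/\sqrt K$ with probability at least $1-\eta/3$. Inequality \eqref{eq:vc} handles all $t$ above any fixed constant. It therefore suffices to treat small dyadic $t=2^j/K\ge L/K$ and events contained in $\{|g(x^*,\cdot)|\le2t\}$, with $L$ a power of two.

Cover the ball of radius $R/\sqrt K$ about $x_0$ by at most $C(1+R/(t\sqrt K))^m$ balls of radius $t$ centered in it. For each center $z$, let $S:=\{|g(z,\cdot)|\le(M+2)t\}$ and $N:=KP_K(S)$. If $\|x^*-z\|\le t$, then $S$ contains all the events in question. Call $z$ \emph{bad} if $|(P_K-P)(E\cap S)|>\eta t$ for some $E\in\mathcal A$.

By (P1), $N$ is binomial with mean at most $CKt$. Applying \eqref{eq:vc} to the draws in $S$, and adding the fluctuation of $N$, bounds the expected discrepancy by $C\sqrt{t/K}$. Hence
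\begin{equation}\label{eq:bad}
\Pr(z\text{ is bad})\le C(Kt)^{-1/2}.
\end{equation}

If $\|x^*-z\|\le t$, then $w_k^*=\mathbf 1_{g_k(z)<0}$ whenever $\xi_k\notin S$. Stationarity of $f(\cdot,w^*)$ at $x^*$ then gives
\[
\Big\|K\nabla f_0(z)+\sum_{\xi_k\notin S}Y_z(\xi_k)\Big\|\le C(Kt+N).
\]
Condition on which draws fall in $S$ and on their values. This determines $N$ and whether $z$ is bad. The remaining summands are independent and bounded, and by (P4) their characteristic functions have modulus at most $e^{-c\|\omega\|^2}$ for $\|\omega\|\le c$. Esseen's inequality \cite{esseen} states that a random vector $Y\in\R^m$ lies in any given ball of radius $r$ with probability at most $Cr^m\int_{\|\omega\|\le1/r}|\E e^{i\omega^\top Y}|\,d\omega$. For $N\le K/2$, the conditional probability that $\|x^*-z\|\le t$ is therefore at most
\[
C\min\Big\{1,\frac{Kt+N}{\sqrt K}\Big\}^m\le C\min\{1,t\sqrt K\}^m\Big(1+\frac N{Kt}\Big)^m .
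\]
For $N>K/2$, this bound is trivial.

The factor $\min\{1,t\sqrt K\}^m$ cancels the number of centers up to a constant. The moments of $N/(Kt)$ are bounded because $Kt\ge1$. By Cauchy--Schwarz and \eqref{eq:bad}, the probability that $x^*$ is within $t$ of a bad center is at most $C(Kt)^{-1/4}$. Summing over dyadic $t\ge L/K$ gives $CL^{-1/4}$, which is below $\eta/3$ for large $L$.
\end{proof}

\begin{theorem}[Typical Instances]\label{thm:typical}
For each $\eta>0$ there is a $\Lambda$ such that, for large $K$ and with probability at least $1-\eta$, the instance is $\Lambda$-regular and crowded down to $\Lambda/K$.
\end{theorem}
\begin{proof}
Compactness and $x^*\to x_0$ give (R1). Apply Lemma~\ref{lem:law} with a sufficiently small tolerance $\eta'\le\eta/3$. Together with (P1) and (P3), it gives \eqref{eq:crowd} for $t\ge L/K$.

Next we rule out near ties. For each $k$, let $\psi_k$ be the sum $KF$ with its $k$th term removed, shifted to have minimum zero on $B$. Put $\gamma_k:=\min_B(\psi_k+g_k)$. Then $\gamma_k/K$ is the best cost over $B$ with $w_k=1$ minus the best cost with $w_k=0$. Since $\psi_k$ is independent of $\xi_k$, (P1) gives $\Pr(|\gamma_k|\le\epsilon/K)\le C\epsilon/K$. A union bound shows that, for a small constant $\epsilon$ and outside an event of probability $\eta/3$,
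\begin{equation}\label{eq:isolate}
f(x,w)\ge f^*+\epsilon/K^2\qquad\forall x\in B,\ w\ne w^*.
\end{equation}
In particular, $\delta_k\ge\epsilon/K$ for every $k$. Combined with the counts for $t\ge L/K$, this proves (R2).

For (R3), fix $x\in B$, let $r$ be its distance from $x^*$ in the chart, and define
\[
\kappa(\xi):=\mathbf 1_{g(x^*,\xi)<0}\,g(x,\xi)-\min\{0,g(x,\xi)\}.
\]
Then $0\le\kappa\le Mr$ and $F(x)-f^*=A(x)-P_K\kappa$. For $\lambda\ge0$, the level set $\{\kappa>\lambda\}$ belongs to $\mathcal A$ and lies in $\{|g(x^*,\cdot)|\le Mr\}$. Integrating Lemma~\ref{lem:law} over $\lambda$ gives
\begin{equation}\label{eq:kink}
|(P_K-P)\kappa|\le\eta'M^2r^2\qquad\text{if }r\ge L/K .
\end{equation}
On the other hand,
\[
A(x)-P\kappa=\bar F(x)-\bar F(x^*)+(P_K-P)\Big[\mathbf 1_{g(x^*,\cdot)<0}\big(g(x,\cdot)-g(x^*,\cdot)\big)\Big].
\]
As a function of $x$, the right side vanishes at $x^*$, and its gradient there is $\nabla A(x^*)=0$. Its Hessian is $\nabla^2\bar F+o(1)$ uniformly on $B$, by \eqref{eq:vc}. Thus (P2) gives $A(x)-P\kappa\ge cr^2$, with $c$ independent of $\eta'$.

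For $r\ge L/K$, this and \eqref{eq:kink} give $F(x)-f^*\ge cr^2/2$. For $r<L/K$, the assignment $w^*$ has excess cost $A(x)\ge cr^2$, while every other assignment has excess cost at least $\epsilon r^2/L^2$ by \eqref{eq:isolate}. Outside $B$, uniform convergence and (H1) give $F-f^*\ge c$. This proves (R3).
\end{proof}

\section{Results}\label{sec:results}

We can now combine the deterministic bounds with the description of typical instances.

\begin{theorem}[The Cost of Exactness]\label{thm:main}
Assume {\rm(H1)--(H3)}. For every $\eta>0$ there is a constant $C$ such that, for all large $K$, each of the following holds with probability at least $1-\eta$.
\begin{itemize}
\item[\rm(a)] The dense hierarchy satisfies $\beta^{\rm dense}_d=f^*$ for all $d\ge C$. An SDP with at most $CK$ variables and equations, constructed from the data and the minimizer, is also exact.
\item[\rm(b)] Simultaneously for all integers $b,d\ge1$,
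\[
\begin{aligned}
f^*-\beta_{b,d}&\ge2^{-Cb}\,d^{-2} &&\text{if }d\le2^{-Cb}K,\\
f^*-\beta_{b,d}&\le C\,2^{-b/C}d^{-2} &&\text{if }d\ge C,\\
f^*-\beta_{b,d}&=0 &&\text{if }d\ge C\max\{1,2^{-b/C}K\}.
\end{aligned}
\]
\item[\rm(c)] For any given degree $d\ge1$ and graph $G$ with at most $\Delta K$ edges, chosen independently of the data with $d+\Delta\le K/C$,
\[
f^*-\beta_{G,d}\ge\frac1{C(d+\Delta)^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:typical} with failure probability $\eta/2$. Part (a) is then Corollary~\ref{cor:dense}. Part (b) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) with $t_*=\Lambda/K$. Regularity and crowding do not depend on the labels of the measurements, and the labels are uniformly random given the unordered data. So Theorem~\ref{thm:lower}(b) gives (c).
\end{proof}

A monomial of bounded degree contributes boundedly many edges to $G$. Part (c) therefore shows that a fixed bounded-degree basis with $o(K^2)$ monomials is inexact with probability tending to one. For the bases of \cite{yc} and \cite{nr}, the gap stays bounded away from zero. These conclusions already account for every redundant equality, because \eqref{eq:cert} is imposed only on the feasible set.

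\subsection{Geometric Perception}

We verify the hypotheses for two standard problems. In both, $f_0=0$, a measurement is a point pair $\xi=(p,p')$, and $g=\|Rp+t-p'\|^2-\bar c^2$ for a threshold $\bar c>0$. With probability $\alpha$, the point $p'$ is an inlier, with density proportional to $\exp(-\|p'-R_0p-t_0\|^2/2\sigma^2)$. Otherwise it is uniform.

In \emph{rotation search}, $X=\mathrm{SO}(3)$, $t=t_0=0$, both points lie on the unit sphere, $p$ is uniform, and $\bar c<2$. In \emph{registration}, $t$ ranges over a ball containing $t_0$ in its interior, and $p$ has a continuous, compactly supported density on $\R^3$. Outliers are uniform on a ball $\Omega$ whose interior contains every point within $\bar c$ of some $Rp+t$. Measurements with $p'\notin\Omega$ are rejected at every pose, so we discard them and let $P$ be the law conditioned on $p'\in\Omega$.

\begin{corollary}[Arbitrary Outlier Rates]
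Theorem~\ref{thm:main} holds for both problems, for every inlier rate $\alpha\in(0,1]$ and every noise level $\sigma>0$.
\end{corollary}
\begin{proof}
Write $e=R_0p+t_0$ and $e'=Rp+t$. Let $a=\|p'-e\|^2$, $a'=\|p'-e'\|^2$, and $l(a)=\min\{0,a-\bar c^2\}$. The outliers contribute a constant to $\bar F$. The inliers contribute a positive multiple of the mean, over the original law of $p$, of $\psi(e',e):=\int l(a')\exp(-a/2\sigma^2)\,dp'$. This integral depends only on $\|e-e'\|$, so
\[
2\big(\psi(e',e)-\psi(e,e)\big)=\int\big(l(a')-l(a)\big)\big(\exp(-a/2\sigma^2)-\exp(-a'/2\sigma^2)\big)\,dp' .
\]
The integrand is nonnegative, and it is positive near $p'=e$ when $e'\ne e$. For $e'$ near $e$ and $\|p'-e\|\le\bar c/2$, it is at least $c(a'-a)^2$, whose integral is at least $c\|e-e'\|^2$. Compactness extends this lower bound to all relevant $e,e'$. Averaging over $p$ gives (H1).

Hypothesis (H2) holds because $\|p'-e\|=\bar c$ is a regular level set, near which the density is continuous. For (H3), the derivative of $g$ along an infinitesimal motion $(\omega,v)$ is $2(e-p')^\top(\omega\times R_0p+v)$. For each $p$, the vectors $e-p'$ on the threshold set span $\R^3$. If the derivative vanishes wherever the density is positive, then $\omega\times R_0p+v=0$ on an open set of $p$, so the motion is zero.
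\end{proof}

The all-to-all registration model of \cite{nr} has dependent measurements, so Theorem~\ref{thm:main} does not apply to it directly. The lower bound at fixed $b$ and $d$ needs no independence, however. Suppose the measurements lie in the support of a law $P$ satisfying (H1)--(H3), their empirical law converges weakly to $P$, and the regularizer converges. Then $x^*\to x_0$. The empirical distribution functions of $g(x^*,\xi)$, overall and on the box used in (P3), converge uniformly to their continuous limits. The instance is thus eventually crowded down to any fixed $t_*$, and Theorem~\ref{thm:lower}(a) gives $\liminf(f^*-\beta_{b,d})\ge2^{-Cb}d^{-2}$.

\section{Conclusion}

For typical TLS problems in a fixed pose dimension, the dense SOS hierarchy is exact at a degree that does not grow with the data. Sparse hierarchies with bounded cliques reach accuracy $\varepsilon$ at degree $O(\varepsilon^{-1/2})$ regardless of problem size, but need linear degree to close the gap. Grouping measurements by margin restores exact certification at linear size.

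Our degree bounds depend on the model and the failure probability, and we have not tried to make them small. It remains open whether some fixed basis of $O(K^2)$ monomials suffices, and whether one dense degree is exact with probability tending to one.

\end{document}
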